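\documentclass[a4paper,USenglish,cleveref,numberwithinsect]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{booktabs}

\newcommand{\eps}{\varepsilon}
\newcommand{\US}{\mathsf{US}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\BD}{\mathsf{BD}}
\newcommand{\AS}{\mathsf{AS}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}

\title{Low-Bandwidth Matrix Multiplication: The Direction of Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta et al.\ (SIROCCO 2025) classified the task of computing a sparse product $X=AB$ on $n$ computers according to the kind of sparsity that each of the three $n\times n$ matrices has. In their model the sparsity patterns are public, and a computer exchanges one $O(\log n)$-bit message per round. Running times subquadratic in the sparsity parameter $d$ have been known only if at least two of the matrices have at most $d$ entries in every row \emph{and} every column.

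We ask which of the six row and column bounds are needed for this. Draw each bound as an arc between two of the three index sets, and call an index set with no outgoing arc a \emph{sink}.
\begin{enumerate}
\item If there is no sink, $O(d^{3/2}+\log n)$ rounds suffice over any semiring. An example is a column-sparse part of the product of two row-sparse matrices, for which the previous bound was $O(d^2+\log n)$.
\item If there is a sink and $n\ge d^{3+\eps}$, algorithms that send only input entries and partial sums need $\Omega(d^2)$ rounds. Examples are three row-sparse matrices and three matrices of bounded degeneracy.
\item If there is a sink, the bound $\Omega(d^2)$ also holds for deterministic algorithms with \emph{arbitrary coding}, provided that each message depends only on entries that are close to one another in the instance. Here the entries come from a field of size $n^{\Theta(1)}$, and $n$ is sufficiently large compared with $d$.
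\end{enumerate}
The last result rests on an information inequality for graphs of high girth: a message that jumps over many edges does no more useful work than a message that crosses one.
\end{abstract}

\section{Introduction}

This work concerns one-sided sparsity in the low-bandwidth model. A matrix can be sparse along its rows or along its columns, and we show that the way in which these directions fit together determines whether the usual kinds of algorithms can beat the quadratic running time.

\subsection{Setting and prior work}

A network of $n$ computers has to find prescribed entries of $X=AB$, where $A$ and $B$ are $n\times n$ matrices. Inputs and outputs are spread evenly over the computers. Per round, a computer may send one message of $O(\log n)$ bits and receive one. We are in the \emph{supported} setting, so the positions of the possible nonzeros and of the requested outputs are public, and only the values are distributed.

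Gupta, Korhonen, Studen\'y, Suomela, and Vahidi \cite{source} consider five families of sparse patterns:
\begin{itemize}
\item $\RS$ (row-sparse): every row has at most $d$ entries.
\item $\CS$ (column-sparse): every column has at most $d$ entries.
\item $\US$ (uniformly sparse): both of the above.
\item $\BD$ (bounded degeneracy): the bipartite graph of the pattern is $d$-degenerate.
\item $\AS$ (average-sparse): there are at most $dn$ entries altogether.
\end{itemize}
A \emph{form} such as $\RS\times\US=\AS$ specifies a family for $A$, for $B$, and for the requested part of $X$. There are $125$ forms.

The first subquadratic algorithm, for $\US\times\US=\US$, appeared in \cite{spaa}. In \cite{source} it was improved to $O(d^{1.867})$ rounds over semirings and $O(d^{1.832})$ rounds over fields, and extended to every form with two uniformly sparse matrices. Recently Gupta, Suomela, and Vahidi \cite{gsv} reached $O(d^{3/2})$ rounds for $\US\times\US=\US$. For all remaining forms except $\AS\times\AS=\AS$, the known bound is $O(d^2+\log n)$ \cite[Theorem 5.6]{source}.

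The families $\RS$ and $\CS$ serve in \cite{source} as tools for handling $\BD$, and they do not appear in the final classification. Yet uniform sparsity of three matrices consists of six separate one-sided bounds. Our question is: \emph{which subsets of these six bounds allow a subquadratic algorithm?}

\subsection{Contribution 1: faster algorithm when there is no sink}

Write the product as $X_{ik}=\sum_j A_{ij}B_{jk}$ with $i\in I$, $j\in J$, and $k\in K$. If the family of $A$ is $\RS$ or $\US$, each $i$ meets at most $d$ indices $j$, and we draw the arc $I\to J$. If it is $\CS$ or $\US$, we draw $J\to I$. In the same way, $B$ gives arcs between $J$ and $K$, and $X$ gives arcs between $I$ and $K$. The families $\BD$ and $\AS$ give no arcs. A \emph{sink} of the form is one of $I,J,K$ that has no outgoing arc.

We show that every form without a sink can be solved in $O(d^{3/2}+\log n)$ rounds over any semiring (\cref{thm:upper}). There are $36$ such forms, and for $23$ of them no subquadratic bound was known; see \cref{tab:summary}. Two of them, $\RS\times\RS=\CS$ and $\CS\times\CS=\RS$, have no uniformly sparse matrix at all.

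\begin{table}[t]
\centering
\caption{The forms other than $\AS\times\AS=\AS$, over semirings. The lower bound holds for semiring algorithms when $n\ge d^{3+\eps}$. It also holds for local algorithms over large fields when $n$ is sufficiently large.}\label{tab:summary}
\begin{tabular}{@{}lrlll@{}}
\toprule
Type & Forms & Example & Known & This work\\
\midrule
three $\US$ & 1 & $\US\times\US=\US$ & $O(d^{3/2})$ \cite{gsv} & $O(d^{3/2})$\\
two $\US$ & 12 & $\US\times\AS=\US$ & $O(d^{1.867})$ \cite{source} & $O(d^{3/2})$\\
one $\US$, no sink & 21 & $\RS\times\US=\AS$ & $O(d^2+\log n)$ \cite{source} & $O(d^{3/2}+\log n)$\\
no $\US$, no sink & 2 & $\RS\times\RS=\CS$ & $O(d^2+\log n)$ \cite{source} & $O(d^{3/2}+\log n)$\\
\midrule
sink & 88 & $\US\times\RS=\RS$ & $O(d^2+\log n)$ \cite{source} & $\Omega(d^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution 2: quadratic lower bounds when there is a sink}

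For every form with a sink we prove a lower bound of $\Omega(d^2)$ rounds against two classes of deterministic algorithms. In both cases the algorithm may choose any balanced placement of inputs and outputs.
\begin{enumerate}
\item A \emph{semiring algorithm} sends only input entries and partial sums of outputs. For such algorithms the bound holds as soon as $n\ge d^{3+\eps}$ (\cref{thm:semiring}). Hence a form has a semiring algorithm with running time $o(d^2)+O(\log n)$ if and only if it has no sink.
\item A \emph{local algorithm} may send any function of the data, linear or not, and may also convey information through addresses or silence. The only restriction is that no single message depends on entries that are far apart in the instance. For such algorithms the bound holds over fields of size $n^{\Theta(1)}$, once $n$ is sufficiently large compared with $d$ and the locality radius (\cref{thm:local}).
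\end{enumerate}

The second result is our main technical contribution. A computer has only $O(d)$ inputs and outputs, so an argument that looks at one cut of the network cannot prove more than $\Omega(d)$ rounds. We use about $dn$ cuts at once. A message may cross many of them, but we show that its total contribution to all of them is at most its own entropy (\cref{lem:telescope}).

The same inequality gives a bound with no restriction on the contents of messages, in a different model. If the support is \emph{not} known, and a computer may contact only computers whose names it has learned, then every deterministic algorithm for $\US\times\RS=\RS$ needs $\Omega(d^2)$ rounds, again for large fields and large $n$ (\cref{thm:names}).

We stress two limitations. We prove no quadratic bound for unrestricted algorithms in the supported model. Also, \cref{thm:local} needs $\log n\ge d^2$, so for forms that are subject to the $\Omega(\log n)$ bound of \cite[Theorem 6.10]{source} it does not raise the worst-case bound. Its strength shows in the forms $\US\times\RS=\RS$, $\CS\times\US=\CS$, and $\RS\times\CS=\US$. These can be solved in $O(d^2)$ rounds for all $n$, and the theorem says that this is optimal among local algorithms.

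\subsection{Key conceptual message: role of direction}

For semiring algorithms, what matters is where the bounds point, and their number says little. The three arcs of $\RS\times\RS=\CS$ are enough for exponent $3/2$, while the four arcs of $\US\times\RS=\RS$ leave the exponent at $2$. Even swapping the factors can change the answer, as with $\RS\times\US=\AS$ and $\US\times\RS=\AS$.

This also shows what bounded degeneracy can and cannot do. By \cite{source}, one matrix of bounded degeneracy removes the polynomial dependence on $n$. However, replacing $\AS$ by $\BD$ never removes a sink. It was left open in \cite{source} whether $O(d^2+\log n)$ can be improved to something like $O(d^{1.867}+\log n)$. For $\BD\times\BD=\BD$ and semiring algorithms, the answer is no.

\subsection{Related work and applications}

Our algorithm builds on the plan of \cite{gsv}: remove dense pieces from one matrix, give each piece to a team of computers, and treat the rest one index at a time. Their load analysis uses the fact that a piece meets only $O(d^2)$ entries of the other two matrices, which fails when rows or columns are long. We choose the pieces by minimum degree and count the load globally. We also create missing arcs by splitting indices, in the spirit of the virtual nodes of \cite{source}. The routing scheme is that of \cite[Lemma 3.1]{source}.

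The proof of \cref{thm:semiring} uses a classical method \cite{hongkung}, and patterns without dense subgraphs were already used by Greiner and Jacob \cite{greiner} for sparse-times-dense products in external memory. Dinh et al.\ \cite{dinh} use entropy to bound the communication of sparse products, but only for schedules of the usual multiplications and additions. The unrestricted lower bounds for rectangular products in \cite{rect} use the cut around one computer.

Coding needs a separate argument, since it can beat routing even in undirected networks \cite{coding}. Summing two-party bounds over many cuts is a known method for networks in which a message pays for every link it uses \cite{tiwari,crr}. In our model a message pays only once, and \cref{lem:telescope} is what closes this gap. We use the rectangle property and the information revealed by a transcript in the standard way \cite{kn,bjks}. The rule that a computer contacts only names that it has learned comes from the $\mathrm{NCC}_0$ variant of the node-capacitated clique \cite{ncc0}.

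As an application, take a directed graph with out-degrees at most $d$ and arbitrary in-degrees, and let a subgraph be revealed at run time. Counting the directed $3$-cycles through every arc is an instance of $\RS\times\RS=\CS$, so it takes $O(d^{3/2}+\log n)$ rounds.

\subsection{Open questions for future work}

Can locality be dropped from \cref{thm:local}? For large $n$, a faster algorithm would have to profit from mixing entries that are far apart. It would also be good to extend the theorem to polynomial $n$ beyond the case of \cref{rem:poly}. Finally, our hard instances need a sink, and we do not know a superlinear lower bound against local algorithms for $\US\times\US=\US$.

\section{Preliminaries}

All algorithms are deterministic, $2\le d\le n$, and logarithms are binary. Each computer is responsible for at most $2d$ entries of each matrix; the factor $2$ accommodates $\BD$, whose patterns have up to $2dn$ entries. This placement is public. Our algorithm works for every placement, and our lower bounds in the supported model hold for every placement.

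A message has one of at most $2^w$ contents, where $w=O(\log n)$, and it can hold a matrix element. The receiver learns who sent it. On no input may two messages be addressed to the same computer in the same round. The \emph{action} of a computer in a round is either silence or an address together with a content. Its \emph{reception} is either nothing or a sender together with a content.

\subsection{Entries, triangles, and arcs}

We view an instance as a tripartite graph on $I\cup J\cup K$. Its edges, called \emph{entries}, are the possible nonzeros of $A$ and $B$ and the requested positions of $X$. A \emph{triangle} $\{i,j,k\}$ of this graph stands for a product $A_{ij}B_{jk}$ that contributes to a requested $X_{ik}$. For two parts $P$ and $Q$ of a tripartite graph, we say that $P\to Q$ \emph{holds} if each node of $P$ has at most $d$ neighbors in $Q$.

\subsection{Semiring algorithms and local algorithms}

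In a \emph{semiring algorithm}, the schedule of messages depends only on the support. Each message holds one input entry, or a sum of some of the products that belong to one output entry. The product of each triangle is formed by a computer that holds both factors, and it reaches the output by additions.

Two entries are \emph{adjacent} if they lie in a common triangle, and this defines a distance between entries. For an integer $\rho\ge1$, an algorithm is \emph{$\rho$-local} if for every computer and every round there is an entry $e$ such that the action is determined by the input entries within distance $\rho$ of $e$.

The entry $e$ may change from round to round, and there is no restriction on who talks to whom. Semiring algorithms are $1$-local. Running a Strassen-like algorithm inside sets of entries of diameter $\rho$ is $\rho$-local.

\section{Handling small tasks fast}

A \emph{task} is a set of triangles, and its \emph{size} is the number of entries that occur in them. The routing scheme of \cite[Lemma 3.1]{source} can be charged to entries instead of triangles, as follows.

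\begin{lemma}\label{lem:route}
Suppose that the triangles are partitioned into tasks of size at most $L$ each and total size at most $Ln$, and that every entry lies in at most $m$ triangles. Then a semiring algorithm solves the instance in $O(L+d+\log m)$ rounds.
\end{lemma}
\begin{proof}
Give each task in turn to a computer with the smallest current load. Every computer gets tasks of total size at most $2L$.

List all pairs $(e,c)$ such that computer $c$ needs input entry $e$, sorted by $e$. Cut the list into at most $n$ consecutive nonempty blocks of at most $2L$ pairs, and let computer $b$ manage block $b$. The inputs are delivered in three steps.
\begin{enumerate}
\item The owner of $e$ sends it to the manager of the first pair that contains $e$.
\item If the pairs of $e$ occupy blocks $b,\dots,b'$ with $b'>b$, then $b$ sends $e$ to $b+1$, and computers $b+1,\dots,b'$ spread it among themselves by repeated doubling.
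\item For each pair $(e,c)$, its manager sends $e$ to $c$.
\end{enumerate}
In steps 1 and 3 every computer sends and receives $O(L+d)$ messages, so an edge coloring of the bipartite multigraph of messages schedules them in $O(L+d)$ rounds. In step 2, at most one entry continues from any block to the next. Thus the messages from $b$ to $b+1$ fit in one round, and the ranges $b+1,\dots,b'$ of different entries are disjoint. Each range has at most $m$ computers, so the step takes $O(1+\log m)$ rounds.

Each computer now forms its products and adds up those that belong to the same output. We build the analogous list for output entries and run the three steps backwards, adding partial sums whenever they meet.
\end{proof}

\section{Algorithm for forms without a sink}

\begin{theorem}\label{thm:upper}
In the supported low-bandwidth model, every form without a sink can be solved over any semiring in $O(d^{3/2}+\log n)$ rounds, by a semiring algorithm. If two of the three families are $\US$, then $O(d^{3/2})$ rounds suffice.
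\end{theorem}

\subsection{High-level plan}

We call a tripartite graph \emph{normal} if its parts can be named $P,Q,W$ so that
\[
P\to Q,\qquad Q\to P,\qquad W\to P,\qquad W\to Q
\]
all hold. Nodes of $P$ and $Q$ may still have any number of neighbors in $W$. In part 1 we make the graph normal by splitting nodes. In part 2 we partition the triangles of a normal graph into small tasks. Both parts depend only on the support, so they need no communication.

\subsection{Part 1: splitting nodes}

\begin{lemma}\label{lem:split}
Let a tripartite graph have parts $P,Q,W$, and suppose that $P\to Q$ holds. We can replace the nodes of $P$ by copies so that $P\to W$ holds as well. Every arc that held before still holds, except possibly $Q\to P$. The number of edges at most doubles, and every original triangle has exactly one copy.
\end{lemma}
\begin{proof}
If $p\in P$ has $t>d$ neighbors in $W$, replace it by $\lceil t/d\rceil$ copies. Divide its edges to $W$ among the copies, at most $d$ to each, and give every copy all the edges from $p$ to $Q$. This adds at most $(\lceil t/d\rceil-1)d<t$ edges. The only degrees that grow are those from $Q$ to $P$. A triangle $\{p,q,z\}$ survives exactly at the copy of $p$ that received the edge $\{p,z\}$.
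\end{proof}

\begin{corollary}\label{cor:normal}
An instance of a form without a sink becomes normal after at most two applications of \cref{lem:split}.
\end{corollary}
\begin{proof}
Choose one outgoing arc at each index set. The chosen arcs form either a $3$-cycle, or a $2$-cycle together with an arc that enters it.

In the first case, write the cycle as $P\to W\to Q\to P$, and split $P$ using the arc $P\to W$. We gain $P\to Q$ and keep $W\to Q$ and $Q\to P$, which brings us to the second case.

In the second case, name the parts so that $P\to Q$, $Q\to P$, and $W\to Q$ hold. Split $W$ using the arc $W\to Q$. We gain $W\to P$ and keep the other three arcs.
\end{proof}

\subsection{Part 2: forming tasks}

\begin{lemma}\label{lem:tasks}
Let $s=\lceil\sqrt d\,\rceil$. The triangles of a normal graph with $N$ edges can be partitioned into tasks of size at most $5ds$ each and total size at most $5sN$.
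\end{lemma}
\begin{proof}
The \emph{link} of $z\in W$ is the set of edges between $P$ and $Q$ that form a triangle with $z$. It spans at most $\deg(z)\le 2d$ nodes. Call a nonempty edge set $F$ \emph{thick} if every node of its node set $V(F)$ meets at least $s$ edges of $F$.

As long as some link contains a thick set of unmarked edges, choose an inclusion-minimal such set $F$, mark its edges, and call $F$ a \emph{bundle}. Bundles have two useful properties.
\begin{itemize}
\item By minimality, every edge of $F$ has an endpoint that meets exactly $s$ edges of $F$. Hence $|F|\le s|V(F)|\le 2ds$.
\item Bundles are edge-disjoint, and both $P\to Q$ and $Q\to P$ hold. Hence a node belongs to at most $d/s\le s$ bundles.
\end{itemize}

\emph{Triangles with a marked edge.} Fix a bundle $F$. Let the \emph{weight} of $z\in W$ be the number of edges between $z$ and $V(F)$, which is at most $2d$. Go through all of $W$ and group its nodes into batches, closing a batch as soon as its weight reaches $ds$. Each batch has weight at most $ds+2d\le3ds$, and all batches but the last have weight at least $ds$.

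For each batch, make one task from the triangles that have an edge in $F$ and a node in the batch. The size of this task is at most $|F|$ plus the weight of the batch, which is at most $5ds$. Unless the batch is the last one, the size is also at most three times its weight. An edge incident to $W$ contributes weight for at most $s$ bundles, so the total weight over all bundles is at most $sN$. These tasks therefore have total size at most $\sum_F|F|+3sN\le4sN$.

\emph{The other triangles.} For each $z\in W$, make one task from its remaining triangles. The unmarked part of the link of $z$ contains no thick set, so we can erase it by repeatedly deleting a node of degree less than $s$. It therefore has at most $(s-1)\deg(z)$ edges. The task has size at most $s\deg(z)\le2ds$, and these sizes add up to at most $sN$.
\end{proof}

\subsection{Wrap up}

\begin{proof}[Proof of \cref{thm:upper}]
\Cref{cor:normal} gives a normal graph with $O(dn)$ edges. Partition its triangles by \cref{lem:tasks}, and replace every copy of a node by its original. This partitions the original triangles and does not increase any size. Now apply \cref{lem:route} with $L=O(d^{3/2})$ and $m=n$. If two families are $\US$, every entry lies in at most $d$ triangles, and we can take $m=d$.
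\end{proof}

\section{Lower bounds}

This section proceeds as follows:
\begin{itemize}
\item \Cref{ssec:thin} describes the hard instances. In each of them, one pattern is the adjacency matrix of a graph, and the other two are dense but thin.
\item \Cref{ssec:semiring} treats semiring algorithms by counting triangles.
\item \Cref{ssec:info} proves an information inequality for protocols in which the parties sit at the vertices of a graph that locally looks like a tree.
\item \Cref{ssec:convert} turns a local algorithm into such a protocol, and \cref{ssec:wrap} draws the conclusions.
\end{itemize}

\subsection{Thin instances}\label{ssec:thin}

Fix a form and one of its sinks. Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $d$. In the \emph{thin instance} of $G$, the two index sets other than the sink are copies of $V$, joined according to the adjacency matrix of $G$. In the sink we choose $d$ indices and join them to all nodes of both copies.

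For the sinks $K$, $I$, and $J$, this is an instance of $\US\times\RS=\RS$, $\CS\times\US=\CS$, and $\RS\times\CS=\US$, respectively. All arcs that do not leave the sink hold, and all three patterns belong to $\BD$ and $\AS$. Hence the thin instance is an instance of the given form. It has $2d|E|$ triangles. In any instance of the three forms above, each entry lies in at most $d$ triangles, so \cref{lem:route} with one triangle per task solves it in $O(d^2)$ rounds.

We give every entry a \emph{home} in $V$. An entry that joins the sink to a copy of $v$ has home $v$, and entry $(u,v)$ of the adjacency pattern has home $u$. Adjacent entries have equal or adjacent homes.

\subsection{Semiring algorithms}\label{ssec:semiring}

\begin{lemma}\label{lem:random}
Let $\eps>0$, $n\ge d^{3+\eps}$, and $C=\max\{4,\lceil1+3/\eps\rceil\}$. There is an $n$-vertex graph with maximum degree at most $d$ and at least $dn/40$ edges in which every set of $\sigma\le d^2$ vertices spans at most $C\sigma$ edges.
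\end{lemma}
\begin{proof}
Include each edge independently with probability $d/(4n)$. Using $\binom ab\le(3a/b)^b$, the probability that some set violates the last condition is at most
\[
\sum_{\sigma=1}^{d^2}\left[\frac{3n}{\sigma}\left(\frac{3\sigma d}{8Cn}\right)^{C}\right]^{\sigma}.
\]
The bracket is largest at $\sigma=d^2$. Since $(d^3/n)^C\le1/n$, it is at most $3(3/32)^4$, and the sum is below $1/1000$.

Now delete every edge that has an endpoint of degree more than $d$. By Markov's inequality, an included edge survives with probability at least $1/2$, so at least $d(n-1)/16\ge dn/32$ edges survive in expectation. At most $dn/2$ edges ever survive, so the outcomes with a violating set contribute at most $dn/2000$ to this expectation. Some other outcome has at least $dn/40$ surviving edges.
\end{proof}

\begin{theorem}\label{thm:semiring}
Fix $\eps>0$ and a form with a sink. In the supported low-bandwidth model with $n\ge d^{3+\eps}$, every semiring algorithm for this form needs $\Omega(d^2)$ rounds, where the constant depends only on $\eps$.
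\end{theorem}
\begin{proof}
Consider a $T$-round algorithm on the thin instance of the graph from \cref{lem:random}. Assign each triangle to the computer that forms the product used in the output. The triangles of one computer involve at most $T+4d$ input entries, since it must own or receive each of them. They involve at most $T+2d$ output entries, since it must own each of them or send a partial sum of it.

Put $L=2T+6d$. If $L>d^2$ we are done, so assume $L\le d^2$. Fix a computer. For an index $z$ of the sink, let $S_z$ be the set of homes of the entries at $z$ that occur in its triangles. Then $\sum_z|S_z|\le L$. Its triangles through $z$ correspond to distinct ordered pairs of adjacent vertices in $S_z$, so there are at most $2C|S_z|$ of them. Summing over $z$ and over the computers gives $2d|E|\le 2CLn$, and hence $L\ge d^2/(40C)$.
\end{proof}

\subsection{Information on tree-like graphs}\label{ssec:info}

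From now on we work over a finite field $\FF$. We write $\HH$ for entropy and $\II$ for mutual information. To each $v\in V$ we attach an independent, uniformly random vector $x_v$, which fills the thin input matrices at home $v$.
\begin{itemize}
\item \emph{Sums} (sink $K$ or $I$). All entries of the adjacency pattern are set to $1$, and $x_v\in\FF^d$. The outputs with home $u$ form the vector $\sum_{\{u,v\}\in E}x_v$.
\item \emph{Inner products} (sink $J$). Here $x_v=(a_v,b_v)\in\FF^{2d}$ consists of row $v$ of $A$ and column $v$ of $B$. The outputs with home $u$ are $X_{uv}=\langle a_u,b_v\rangle$ for $\{u,v\}\in E$.
\end{itemize}

Distances between vertices are measured in a simple graph $\Gamma$ on $V$ that contains $G$. The pair $(G,\Gamma)$ is \emph{$g$-treelike} if no edge of $G$ lies on a cycle of $\Gamma$ of length at most $g$. For \cref{thm:local} it is enough to think of $\Gamma=G$, a graph of girth more than $g$.

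\begin{definition}
Let $R\ge1$ be an integer. A \emph{protocol of radius $R$} has a party at every vertex $v$, who knows $x_v$, and a finite sequence of messages $Y_1,Y_2,\dots$. Each message has a fixed sender and a fixed receiver, and satisfies the following conditions.
\begin{enumerate}
\item It is computed from the sender's input and the earlier messages to the sender.
\item Its receiver is within distance $R$ of its sender.
\item Its value depends only on the inputs $x_z$ with $z$ within distance $R$ of its sender.
\end{enumerate}
The protocol is \emph{complete} if at the end every party $u$ can compute the outputs with home $u$. In the case of inner products we also require that each $X_{uv}$ is sent as a message from $u$ to $v$.
\end{definition}

For the rest of this subsection, fix a complete protocol of radius $R$, and assume that $(G,\Gamma)$ is $(10R+2)$-treelike. For every message, fix a shortest path in $\Gamma$ from its sender to its receiver. For $e\in E$, let $M_e^t$ be the list of those messages among $Y_1,\dots,Y_t$ whose path uses $e$, in either direction. Let $M_e$ be the final list.

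For an endpoint $u$ of $e$, let $N_{e,u}(r)$ be the set of vertices within distance $r$ of $u$ in $\Gamma-e$. Let $S_{e,u}$ be the tuple of all inputs in $N_{e,u}(3R)$. We first check that each edge behaves like a channel between two players.

\begin{lemma}\label{lem:sides}
Let $e=\{u,v\}\in E$ and $t\ge0$.
\begin{enumerate}[(a)]
\item $M_e^t$ is a function of $(S_{e,u},S_{e,v})$, and each of its preimages is a product set. In particular, $S_{e,u}$ and $S_{e,v}$ are independent given $M_e^t$.
\item Suppose that a value $Z$ depends only on $(S_{e,u},S_{e,v})$, and that some party in $N_{e,u}(5R)$ can compute it once $Y_1,\dots,Y_t$ have been sent. Then $Z$ is a function of $(S_{e,u},M_e^t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sets $N_{e,u}(5R)$ and $N_{e,v}(5R)$ are disjoint, and $e$ is the only edge between them; otherwise $e$ would lie on a cycle of length at most $10R+2$. Together they consist of all vertices within distance $5R$ of $e$.

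The messages in $M_e^t$ depend only on inputs within distance $2R$ of $e$. Hence neither $M_e^t$ nor $Z$ changes if we set all inputs at distance more than $3R$ from $e$ to zero. After this change, every message whose sender is at distance more than $4R$ from $e$ is a constant. The path of any other message stays within distance $5R$ of $e$, so it can pass from one of the two sets to the other only through $e$.

Let Alice hold $S_{e,u}$ and simulate the parties in $N_{e,u}(5R)$, and let Bob do the same for $v$. They can carry out the simulation by announcing exactly the messages whose path uses $e$. This is a deterministic two-party protocol with transcript $M_e^t$. Part (a) is its rectangle property, and part (b) holds because Alice can compute $Z$.
\end{proof}

Next we show that every edge must reveal a lot about the inputs at its own endpoints.

\begin{lemma}\label{lem:edge}
For every $e=\{u,v\}\in E$ we have $\II(x_u;M_e)+\II(x_v;M_e)\ge2d\log|\FF|$.
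\end{lemma}
\begin{proof}
\emph{Sums.} By \cref{lem:sides}(b), the output of $u$ is a function of $(S_{e,u},M_e)$. All of its terms other than $x_v$ belong to $S_{e,u}$, so $x_v$ is also a function of $(S_{e,u},M_e)$. By \cref{lem:sides}(a),
\[
\HH(x_v\mid M_e)=\HH(x_v\mid M_e,S_{e,u})=0.
\]
Hence $\II(x_v;M_e)=d\log|\FF|$, and the same holds for $x_u$.

\emph{Inner products.} Fix a value of $M_e$, and let $U$ and $U'$ be the sets of values that $a_u$ and $b_v$ can still take. By \cref{lem:sides}(a), every pair in $U\times U'$ is possible. As $X_{uv}$ is part of $M_e$, the inner product is constant on $U\times U'$. For $a\in U$ and $b\in U'$, the sets $U-a$ and $U'-b$ therefore span orthogonal subspaces of $\FF^d$, which gives $|U||U'|\le|\FF|^d$. The same argument applies to $a_v$ and $b_u$. Thus $\HH(x_u\mid M_e)+\HH(x_v\mid M_e)\le2d\log|\FF|$, whereas $\HH(x_u)+\HH(x_v)=4d\log|\FF|$.
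\end{proof}

If we simply added up the lengths of the lists $M_e$, a message would be counted up to $R$ times. The following lemma avoids this loss. The idea is that a message becomes less predictable from the earlier traffic as we move away from its sender, and whatever it reveals about a vertex on its way is paid for by this increase.

\begin{lemma}\label{lem:telescope}
We have
\[
\sum_{e=\{u,v\}\in E}\bigl(\II(x_u;M_e)+\II(x_v;M_e)\bigr)\le\sum_t\HH(Y_t).
\]
\end{lemma}
\begin{proof}
By the chain rule, $\II(x_v;M_e)$ is the sum of $\II(x_v;Y_t\mid M_e^{t-1})$ over the messages $Y_t$ whose path uses $e$. It is therefore enough to show that the terms belonging to one message $Y=Y_t$ add up to at most $\HH(Y)$.

Let $e_1,\dots,e_\ell$ be the edges of $G$ on the path of $Y$, in order, where $e_i$ is traversed from $v_i$ to $u_i$. Write
\[
M_i=M_{e_i}^{t-1},\qquad S_i=S_{e_i,u_i},\qquad h_i=\HH(Y\mid M_i),\qquad h_0=0.
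\]
Thus $S_i$ is the tuple of inputs on the far side of $e_i$.

The sender of $Y$ lies in $N_{e_i,v_i}(R)$, and $Y$ depends only on inputs within distance $2R$ of $e_i$. By \cref{lem:sides}(b), $Y$ is a function of $(S_{e_i,v_i},M_i)$. By \cref{lem:sides}(a), it is then independent of $S_i$ given $M_i$. This gives
\begin{equation}\label{eq:far}
\HH(Y\mid M_i,S_i)=h_i\qquad\text{and}\qquad\II(x_{u_i};Y\mid M_i)=0.
\end{equation}

We claim that for $i\ge2$ the pair $(M_i,x_{v_i})$ is a function of $(M_{i-1},S_{i-1})$. Both endpoints of $e_i$ lie in $N_{e_{i-1},u_{i-1}}(R)$, so $x_{v_i}$ is part of $S_{i-1}$. Let $Y'$ be a message in $M_i$. If its path uses $e_{i-1}$, it is part of $M_{i-1}$. Otherwise its path reaches $e_i$ without using $e_{i-1}$, so its sender lies in $N_{e_{i-1},u_{i-1}}(2R)$. Then $Y'$ depends only on inputs within distance $3R$ of $e_{i-1}$, and \cref{lem:sides}(b) shows that it is a function of $(M_{i-1},S_{i-1})$. This proves the claim.

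The claim and \eqref{eq:far} give $\HH(Y\mid M_i,x_{v_i})\ge h_{i-1}$ for $i\ge2$, and this is trivial for $i=1$. Hence $\II(x_{v_i};Y\mid M_i)\le h_i-h_{i-1}$, and
\[
\sum_{i=1}^{\ell}\bigl(\II(x_{u_i};Y\mid M_i)+\II(x_{v_i};Y\mid M_i)\bigr)\le\sum_{i=1}^{\ell}(h_i-h_{i-1})=h_\ell\le\HH(Y).\qedhere
\]
\end{proof}

\subsection{From algorithms to protocols}\label{ssec:convert}

A computer in a local algorithm has no position in the graph. It may own entries from many distant places, and relay messages for many others. We now break it into pieces that do have positions.

\begin{lemma}\label{lem:convert}
Suppose that an algorithm solves the thin instance of $G$ in $T\le d^2$ rounds. Suppose that each action depends only on the inputs $x_z$ in some ball of radius $\rho\ge1$ in $\Gamma$, fixed for that computer and round. Then there is a complete protocol of radius $R=60\rho d^2$ with
\[
\sum_t\HH(Y_t)\le nT(w+\log 3n)+4dn\log|\FF|.
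\]
\end{lemma}
\begin{proof}
\emph{Receptions are local.} We use the exclusive-write argument familiar from \cite{cdr}. Fix a computer $q$ and a round, and consider the actions in this round that address $q$ on at least one input. If two of them had disjoint balls, we could combine the two inputs and make both address $q$ at once, which is forbidden. So their balls intersect pairwise, and all of them lie in one ball of radius $3\rho$. The reception of $q$ depends only on the inputs in this ball. If no action can address $q$, the reception is constant and we ignore it.

\emph{Splitting a computer.} The \emph{items} of a computer are its input entries, output entries, actions, and receptions. There are at most $6d+2T\le5d^2$ of them. Each item depends only on a ball of radius at most $3\rho$. For actions and receptions we use the balls above, and for entries we use the ball of radius $1$ around the home.

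Join two items of the same computer if their balls intersect, and call each connected component a \emph{process}. The \emph{territory} of a process is the union of its balls. Any two vertices of a territory are within distance $6\rho\cdot5d^2=R/2$, and different processes of one computer have disjoint territories. For each process, choose a vertex of its territory, and let the party at that vertex be its \emph{host}.

A process can compute each of its actions and outputs from its own input entries and its own earlier receptions. Indeed, the value is a function of all input entries and earlier receptions of the computer. Setting all $x_z$ outside the territory to zero leaves the items of the process unchanged, and it turns all other items of the computer into constants.

\emph{The protocol.} There are three stages.
\begin{enumerate}
\item Each party $v$ sends every coordinate of $x_v$ to the host of the corresponding input entry.
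\item We go through the rounds in order. For every action and every computer $q$ that it can address, the host of the action sends a message to the host of $q$'s reception in that round. The message is the content of the action if $q$ is addressed, and a special symbol $\bot$ otherwise. These messages together determine every reception.
\item Each output is sent from its host to its home. In the case of inner products, $u$ then sends $X_{uv}$ to $v$.
\end{enumerate}
In stage 2 both territories contain the ball of the action, so the two hosts are within distance $R$. In stages 1 and 3 the home of an entry lies in the territory of its process. A message sent by a host depends only on the territory in question, and any other message depends only on inputs within distance $1$ of its sender. So the protocol has radius $R$, and it is complete.

\emph{Entropy.} Stages 1 and 3 send at most $2dn$ field elements each. In stage 2, fix an action, and let $\pi_q$ be the probability that it addresses $q$. The binary entropy of $\pi$ is at most $\pi\log(3/\pi)$, and $\sum_q\pi_q\le1$. By concavity, the messages of this action have total entropy at most
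\[
\sum_q\pi_q\left(w+\log\frac3{\pi_q}\right)\le w+\log3n.
\]
There are $nT$ actions, and the bound follows.
\end{proof}

\subsection{Wrap up}\label{ssec:wrap}

The usual greedy construction of graphs with high girth provides the instance.

\begin{lemma}\label{lem:girth}
Let $\Gamma_0$ be a graph on $V$ with maximum degree at most $D$, let $g\ge2$, and let $n\ge d(d+D)^g$. There is a graph $G=(V,E)$ with maximum degree at most $d$ and $2|E|\ge(d-1)n$ such that $(G,\,G\cup\Gamma_0)$ is $g$-treelike.
\end{lemma}
\begin{proof}
Start with no edges in $G$. While two vertices of $G$-degree less than $d$ are at distance at least $g$ in $G\cup\Gamma_0$, join them in $G$. If a cycle contains an edge of $G$, the last such edge to be added shows that its length exceeds $g$. At the end, the vertices of $G$-degree less than $d$ lie in one ball of radius $g-1$, so there are at most $(d+D)^g\le n/d$ of them.
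\end{proof}

Take such a graph with $g=600\rho d^2+2$, and an algorithm that satisfies the assumptions of \cref{lem:convert} for $\Gamma=G\cup\Gamma_0$. Then \cref{lem:edge,lem:telescope,lem:convert} give
\[
(d-1)n\cdot d\log|\FF|\le nT(w+\log3n)+4dn\log|\FF|,
\]
that is,
\begin{equation}\label{eq:main}
T\ge(d^2-5d)\,\frac{\log|\FF|}{w+\log3n}.
\end{equation}
A field element fits in a message, so the right-hand side is at most $d^2$. Hence \eqref{eq:main} also holds when $T>d^2$.

\begin{theorem}\label{thm:local}
Fix a form with a sink, and let $n\ge d^{\,600\rho d^2+3}$. In the supported low-bandwidth model, the worst-case running time $T$ of every deterministic $\rho$-local algorithm for this form over a finite field $\FF$ satisfies \eqref{eq:main}. In particular, $T=\Omega(d^2)$ if $|\FF|=n^{\Theta(1)}$.
\end{theorem}
\begin{proof}
Apply \cref{lem:girth} with no edges in $\Gamma_0$, and take the thin instance of $G$. The entries within distance $\rho$ of any one entry have their homes in a ball of radius $\rho$ in $G$. So if $T\le d^2$, the algorithm satisfies the assumptions of \cref{lem:convert}.
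\end{proof}

\begin{remark}\label{rem:poly}
The exponential size of $n$ comes only from splitting computers into processes. Suppose that computer $v$ owns the entries with home $v$, sends only to computers within distance $\rho$ of $v$ in $G$, and acts only on inputs within that distance. Then the computers themselves can serve as the parties, with $R=\rho$, and \eqref{eq:main} holds already for $n\ge d^{10\rho+3}$.
\end{remark}

Finally, consider $\US\times\RS=\RS$ when the support is revealed only at run time. Computer $i$ is responsible for row $i$ of each matrix. The algorithm may fix in advance an \emph{overlay} $\Gamma_0$, which is any graph on the computers. At the start, computer $i$ knows its own name, the names of its neighbors in $\Gamma_0$, and the names $j$ for which $(i,j)$ or $(j,i)$ is in the pattern of $A$. The receiver of a message learns, at no cost, all names known to the sender. We say that an algorithm \emph{uses only learned names} if a computer never addresses a name that it does not know. The contents of messages are arbitrary.

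\begin{theorem}\label{thm:names}
Let the overlay have maximum degree at most $D$, and let $n\ge d(d+D)^g$ with $g=600\cdot2^{d^2}d^2+2$. In the low-bandwidth model without support, every deterministic algorithm for $\US\times\RS=\RS$ over a finite field $\FF$ that uses only learned names satisfies \eqref{eq:main}. In particular, it needs $\Omega(d^2)$ rounds if $|\FF|=n^{\Theta(1)}$.
\end{theorem}
\begin{proof}
Apply \cref{lem:girth} to the overlay, put $\Gamma=G\cup\Gamma_0$, and run the algorithm on the thin instance of $G$. We claim that after $t$ rounds, every name known to a computer $q$ is within distance $2^t$ of $q$, and the state of $q$ depends only on the inputs within distance $2^t-1$ of $q$.

This holds for $t=0$. A computer that addresses $q$ in round $t+1$ knows its name, so it is within distance $2^t$ of $q$. The names that it passes on are then within distance $2^{t+1}$ of $q$. Moreover, the reception of $q$ is determined by the states of the computers within distance $2^t$, and these depend only on inputs within distance $2^{t+1}-1$ of $q$. This proves the claim.

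If $T\le d^2$, the assumptions of \cref{lem:convert} therefore hold with $\rho=2^{d^2}$, and \eqref{eq:main} follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ncc0} J. Augustine, K. Choudhary, A. Cohen, D. Peleg, S. Sivasubramaniam, and S. Sourav. Distributed graph realizations. In \emph{Proc.\ IPDPS}, 2020.

\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.

\bibitem{crr} A. Chattopadhyay, J. Radhakrishnan, and A. Rudra. Topology matters in communication. In \emph{Proc.\ FOCS}, 2014.

\bibitem{cdr} S. Cook, C. Dwork, and R. Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. \emph{SIAM J. Comput.}, 15(1), 1986.

\bibitem{dinh} G. Dinh, V. Goyal, R. Kimmerer, J. Demmel, and Z. Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250, 2026.

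\bibitem{greiner} G. Greiner and R. Jacob. The I/O complexity of sparse matrix dense matrix multiplication. In \emph{Proc.\ LATIN}, 2010.

\bibitem{spaa} C. Gupta, J. Hirvonen, J. H. Korhonen, J. Studen\'y, and J. Suomela. Sparse matrix multiplication in the low-bandwidth model. In \emph{Proc.\ SPAA}, 2022. arXiv:2203.01297.

\bibitem{source} C. Gupta, J. H. Korhonen, J. Studen\'y, J. Suomela, and H. Vahidi. Low-bandwidth matrix multiplication: Faster algorithms and more general forms of sparsity. In \emph{Proc.\ SIROCCO}, 2025. Statement numbers refer to arXiv:2404.15559.

\bibitem{rect} C. Gupta, J. Suomela, and H. Vahidi. Rectangular matrix multiplication in the low-bandwidth model. arXiv:2606.04652, 2026.

\bibitem{gsv} C. Gupta, J. Suomela, and H. Vahidi. Sparse matrix multiplication exponent 1.5 in the low-bandwidth model. arXiv:2611.15201, 2026.

\bibitem{hongkung} J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. In \emph{Proc.\ STOC}, 1981.

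\bibitem{kn} E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{tiwari} P. Tiwari. Lower bounds on communication complexity in distributed computer networks. \emph{J. ACM}, 34(4), 1987.

\bibitem{coding} X. Zhang, B. Li, and Z. Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367, 2026.

\end{thebibliography}

\end{document}
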